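# A Dichotomy for Software Model Checking of Positive Hyperproperties over Bit-Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking hyperproperties with quantifier alternation over infinite data is undecidable in general. We determine when a complete algorithm exists for bit-vectors of unbounded width. Our theories consist of the bitwise operations and finitely many arbitrary further operations, each result bit depending on finitely many argument bits. Programs assert equations, and specifications are HyperTSL formulas that use equations positively. Call a theory *shallow* if its dependency graphs between bit positions have bounded in-degree and no long undirected paths. For each fixed theory and each quantifier prefix in which some ∀ precedes some ∃, we prove that model checking positive safety formulas is decidable if and only if the theory is shallow and the prefix lies in $\exists^*\forall^*\exists^*\forall^*$. Generalized noninterference is decidable for exactly the shallow theories. Beyond safety, finite and infinite width separate. All positive $\forall^*\exists^*$ formulas are decidable over a single shallow algebra of infinite width, whereas satisfaction at all finite widths is undecidable for one fixed positive ∀∃ formula.

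## 1 Introduction

Hyperproperties relate several executions of a system. Many information-flow policies need both kinds of trace quantifier. An example is generalized noninterference, in the form
$$\varphi_{gni}=\forall\pi\,\exists\pi'.\ \Box(i_{\pi'}=\mathbf 0\wedge c_\pi=c_{\pi'}).$$
It demands that every stream of outputs $c$ can also be produced when the secret input $i$ is replaced by a dummy value.

Such properties are decidable for finite-state systems [7]. For software, Finkbeiner, Frenkel, Hofmann and Lohse [6] introduced HyperTSL(T), which interprets cells, inputs and updates in a theory T. They gave a sound but incomplete algorithm for refuting $\forall^*\exists^*$ formulas and left further fragments open. No algorithm is complete for all theories. This raises the question of which operations on data, and which quantifier prefixes, force incompleteness.

We answer it for safety properties over bit-vectors, when equations are used positively. A theory may have one algebra for each finite width, in which case the program must be correct at every width. It may also be a single algebra of infinite width, such as the sets of natural numbers. Besides the bitwise operations it may contain arbitrary operations, even noncomputable ones, provided that each result bit depends on finitely many argument bits.

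The answer depends only on which bit positions can influence which others. A theory is *shallow* if this dependency graph has bounded in-degree and bounded undirected path length. Bytewise arithmetic, mirroring and branching on the lowest bit are shallow. Shifts, full-width addition and a two-sided zero test are not.

*Overview.* In a shallow algebra, the positions can be arranged in a tree of bounded height in which information only flows downwards. Finitely many patterns describe all trees of a theory. For each pattern we translate the model checking question into a sentence of monadic second-order logic (MSO), which Büchi automata decide (Sec. 4).

If the theory is not shallow, it defines a relation whose shortest or longest paths measure numbers exactly. An existential trace can always replay a path taken by a universal trace, but cannot beat an optimal one. This suffices to check runs of counter machines (Sec. 5). Examples follow in Sec. 6.

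*Contributions.* For programs with equational assertions, positive formulas, and bit-vector theories of unbounded width, we prove the following.

- In every shallow theory, $\exists^*\forall^*\exists^*\forall^*$ safety formulas are decidable. Over a single shallow algebra, so are all $\forall^*\exists^*$ formulas.
- In every other theory, $\varphi_{gni}$ is undecidable.
- In every theory, a fixed ∀∃∀∃ safety formula is undecidable.
- If all widths are finite, a fixed ∀∃ formula with one until operator is undecidable, even for programs that only copy their inputs and assert equalities between them.

**Related Work.** The methods of [2, 6, 11] address alternation over general theories and are necessarily incomplete. Width-independent reasoning about first-order bit-vector formulas is studied in [16]. The different costs of bitwise operations and shifts are known from fixed-size bit-vector logics [12].

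The closest decidability result that we know concerns data without operations. Language inclusion is undecidable for register automata [15], but decidable if all equality tests are positive; see [8, Remark 3.3], which credits Tal with a direct proof. Wolper [20] reduces linear-time properties of data-independent programs to small domains. Thm. 8 shows that no computable bound on the domain exists for ∀∃ properties.

We use several known ideas. Letting the universal side choose the most general data is familiar from containment of unions of conjunctive queries [17]. Well-quasi-orders and nested patterns for graphs without long paths come from depth-bounded systems [13, 19]. Our checker for invalid computations follows the scheme of Baker and Book [1].

## 2 Preliminaries

We use the program model of [6], with equations as assertions. Fix a finite signature with a constant $\mathbf 0$. Variables are divided into *cells* and *inputs*.

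**Definition 1.** A *program automaton* $P$ is a finite directed graph with an initial state. Each edge is labeled $\mathit{assert}(e=e')$, $c:=e$ or $c:=*$, for a cell $c$ and terms $e,e'$. An *execution* over an algebra $D$ is a pair $(\sigma,x)$ of an infinite path $\sigma$ from the initial state and a sequence $x=x_0x_1\dots$ of assignments. Executing $\sigma_t$ on $x_{t-1}$ must succeed and yield the cell values of $x_t$. Input values are arbitrary, and $x_{-1}$ maps every variable to $\mathbf 0$.

Thus each edge imposes a conjunction of equations on $(x_{t-1},x_t)$. We call this pair the *view* at time $t$.

A HyperTSL formula consists of a prefix of trace quantifiers, which range over the executions, and a matrix. The matrix is built from atoms and negated atoms with ∧, ∨, next, until ($\mathcal U$) and release; $\Box$ is a special case of release. An *atom* is an equation between terms over trace-indexed variables, or an update term, which equates a cell with the previous value of a term. Every atom is therefore an equation on views.

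**Definition 2.** A formula is *positive* if the trace variables of each negated atom all belong to one block of universal quantifiers. It is a *safety formula* if it does not use $\mathcal U$.

Positive formulas may thus contain assumptions such as equality of the public inputs of two universal traces.

MSO over $(\mathbb N,<)$ is decidable and defines exactly the ω-regular languages [3]. A *counter machine* is deterministic and has two counters, initially zero. Each instruction either increments a counter, or tests one for zero and decrements it if it is nonzero. Halting is undecidable [14].

## 3 HyperTSL Modulo Bit-Vector Theories

**Definition 3.** A *bit-vector algebra* has universe $\{0,1\}^I$ for a nonempty set $I$ of *positions*. Its finite signature contains the constant vectors $\mathbf 0,\mathbf 1$ and bitwise and, or, not and xor, written $\sqcap,\sqcup,{\sim},\oplus$. For every other operation, each result bit is a function of finitely many argument bits.

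A *bit-vector theory* T is a set of such algebras, over one signature, whose widths $|I|$ have no finite bound. *Model checking modulo* T asks, given $P$ and $\varphi$, whether $P$ satisfies $\varphi$ over every algebra of T.

At finite widths, the condition on result bits is automatic. A predicate that is to be used with both polarities is modeled as an operation with values $\mathbf 0$ and $\mathbf 1$.

**Definition 4.** The *dependency graph* of an algebra has an edge $i\to j$, for positions $i\ne j$, if flipping bit $i$ of an argument of some operation can change bit $j$ of its result. A theory is *shallow* if there is a $k$ such that, in each of its algebras, all in-degrees are at most $k$ and no simple undirected path has more than $k$ vertices.

**Theorem 1.** *Let T be a bit-vector theory, and let $w$ be a quantifier prefix in which some ∀ precedes some ∃. Model checking positive safety formulas with prefix $w$ modulo T is decidable if and only if T is shallow and $w\in\exists^*\forall^*\exists^*\forall^*$.*

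*Proof.* Decidability is Thm. 3. If T is not shallow, apply Thms. 5 and 6. A prefix outside $\exists^*\forall^*\exists^*\forall^*$ has ∀∃∀∃ as a subsequence, so Thm. 7 applies. The programs of these reductions always have executions, so unused quantifiers can be added. ∎

The theory is fixed throughout. Our algorithm uses a finite set of patterns that depends on T. This set always exists, but we do not claim that it can be computed from an arbitrary description of T.

## 4 Model Checking in Shallow Theories

By self-composition, we treat each quantifier block as one quantifier over executions $(\sigma,x)$ whose letters $\sigma_t$ are tuples of edges. An empty block has one letter and no variables.

We also remove negations. In a universal block, extend each letter by a set $\beta$ of atoms of that block, and add these atoms to the equations of the letter. Replace a negated atom $\neg a$ in the matrix by the condition $a\notin\beta$. Choosing $\beta$ to be the set of true atoms restores the original matrix, and a smaller $\beta$ only makes it easier to satisfy. As the choice is universal, the truth value of the formula is unchanged.

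The matrix is now an ω-regular condition $\psi(\bar\sigma,\alpha)$ on the paths and on the sequence $\alpha$ of sets of true atoms. It is monotone in $\alpha$. For a safety formula it is topologically closed.

### 4.1 Trees and Patterns

We describe algebras by rooted trees. Each node carries a finite, numbered *bag* of positions. Its label gives the size of the bag and a truth table for each operation. The table computes the result bits in this bag from the argument bits in the bags of the node and its ancestors. Such a tree $\tau$ defines an algebra $D(\tau)$.

Restriction to a subtree containing the root is a homomorphism. If such subtrees cover $\tau$, an equation holds in $D(\tau)$ exactly when it holds in each restriction.

**Lemma 1.** *The algebras of a shallow theory are described by trees of uniformly bounded height over one finite set of labels.*

From now on, all trees obey these bounds. They may be infinitely branching.

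**Definition 5.** The *type* of a node consists of its label and the set of types of its children. An *embedding* is an injection that preserves the root, the parent relation and types. A subtree is *full* if it contains the root and each of its nodes keeps a child of every type that occurs among its original children.

There are finitely many types. The full subtrees are exactly the images of embeddings. They are closed under unions, and every finite set of nodes lies in a finite full subtree.

**Lemma 2.** *Let $\chi$ be a positive formula in the above normal form, possibly with free trace variables bound to executions $\bar\xi$ over $D(\tau)$.*

1. *If $\chi(\bar\xi)$ holds over $D(\tau)$, then $\chi(\bar\xi|_F)$ holds over $D(F)$ for every full subtree $F$.*
2. *If $\chi$ is a safety formula and $\chi(\bar\xi|_F)$ holds for every finite full subtree $F$, then $\chi(\bar\xi)$ holds over $D(\tau)$.*

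**Definition 6.** A *pattern* $p$ is a finite tree in which some nodes other than the root are starred. For a cardinal $\kappa\ge1$, the tree $p^\kappa$ is obtained by recursively replacing each starred subtree with $\kappa$ copies.

**Lemma 3.** *For every set $\mathcal S$ of finite trees there are finitely many patterns such that a finite tree embeds in a member of $\mathcal S$ if and only if it embeds in $p^m$ for one of these patterns $p$ and some finite $m$.*

The three lemmas are proved in App. A.1.

### 4.2 $\exists^*\forall^*\exists^*\forall^*$ HyperTSL

Cutting a pattern $p$ above each starred node splits it into pieces, which we call *sorts*. They form a finite tree with a root sort $o$. Let $A_s$ be the finite algebra defined by the sort $s$ together with the sorts above it. In $p^\kappa$, each copy of a sort has $\kappa$ copies of each child sort. An execution over $D(p^\kappa)$ consists of one path and, for each copy of each sort $s$, matching data over $A_s$ that restrict to the data of the parent copy.

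A data sequence $x$ over $A_s$ is *$\sigma$-extendable* if $(\sigma,x)$ is an execution and, for every child sort $s'$, some $\sigma$-extendable sequence over $A_{s'}$ restricts to $x$. All data in an execution over $D(p^\kappa)$ are extendable. Conversely, compatible extendable data on a set of copies closed under parents can be completed to an execution, from the top down.

**Definition 7.** For a positive formula with four blocks, $\Phi_p$ is the sentence
$$\exists\sigma^1,(x^1_s)_s\ \ \forall\sigma^2,x^2\ \ \exists\sigma^3,x^3,U.\ \ \mathit{Win}_o(x^2,x^3)\ \wedge\ \forall\sigma^4,x^4.\ \psi(\bar\sigma,\alpha),$$
with the following conventions.

- $\sigma^j$ is a path of block $j$. The $(\sigma^1,x^1_s)$ are executions over the algebras $A_s$, compatible under restriction. For $j=2,4$, the sequence $x^j$ is $\sigma^j$-extendable over $A_o$.
- $U$ assigns to each sort $s$ and time $t$ a set $U_{s,t}$ of joint views, over $A_s$, of the first three blocks.
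- $\mathit{Win}_s(y,z)$ says three things. The pair $(\sigma^3,z)$ is an execution over $A_s$. At each time $t$, the view of $(x^1_s,y,z)$ is in $U_{s,t}$. For each child sort $s'$ and each $\sigma^2$-extendable $y'$ over $A_{s'}$ restricting to $y$, some $z'$ restricting to $z$ satisfies $\mathit{Win}_{s'}(y',z')$.
- A *chain to $s$* is a compatible choice of $\sigma^4$-extendable sequences for the sorts from $o$ to $s$, starting with $x^4$. An atom is in $\alpha_t$ if, for every $s$, it holds in $A_s$ for every view in $U_{s,t}$ combined with the view at time $t$ of the last member of every chain to $s$.

All quantified objects are ω-words over finite alphabets. Hence $\Phi_p$ is an MSO sentence, computable from $P$, $\varphi$ and $p$.

**Theorem 2.** *Let $\kappa=(2^{\aleph_0})^+$. A program satisfies a positive $\exists^*\forall^*\exists^*\forall^*$ formula over $D(p^\kappa)$ if and only if $\Phi_p$ is true.*

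*Proof (sketch).* With this many copies, the first block can be made uniform, and the second can present all its possible data at once. The last block can attack each atom in a separate copy, so only the sets of views produced by the third block matter. See App. A.2. ∎

The cardinal $\kappa$ serves only the proofs. The algorithm just decides $\Phi_p$.

**Theorem 3.** *Modulo a shallow theory, model checking positive $\exists^*\forall^*\exists^*\forall^*$ safety formulas is decidable.*

*Proof.* Let $\mathcal S$ consist of the finite full subtrees of the trees of T, and take the patterns of Lemma 3. Up to isomorphism, $\mathcal S$ is also the set of finite full subtrees of the trees $p^\kappa$. By Lemma 2, the formula holds modulo T iff it holds over all members of $\mathcal S$, iff it holds over each $D(p^\kappa)$. By Thm. 2, it remains to decide finitely many MSO sentences. ∎

### 4.3 $\forall^*\exists^*$ HyperTSL Beyond Safety

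Lemma 2(2) requires safety. Over a single algebra and with one alternation, a countable covering argument can take its place (App. A.3).

**Theorem 4.** *If T consists of one shallow algebra, model checking all positive $\forall^*\exists^*$ formulas modulo T is decidable.*

## 5 Limits of HyperTSL Model Checking

### 5.1 Theories That Are Not Shallow

**Definition 8.** A binary relation $R$ on tuples is *definable* if one existentially quantified conjunction of equations defines it in all algebras of T. It *counts* if one of the following holds.

- **(S)** For every $N$, some algebra has tuples $a,b$ such that the shortest $R$-path from $a$ to $b$ has exactly $N$ steps.
- **(L)** For every $N$, some algebra has a tuple $a$ such that the longest $R$-path from $a$ has exactly $N$ steps.

Here $R$-paths may repeat tuples. The next theorem does not need bit-vectors.

**Theorem 5.** *Let T be any set of algebras with distinct constants $\mathbf 0,\mathbf 1$. If a definable relation counts, then model checking $\varphi_{gni}$ modulo T is undecidable.*

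**Theorem 6.** *In every bit-vector theory that is not shallow, some definable relation counts.*

*Proof (sketch).* Large in-degree gives a result bit that is sensitive to many positions. Using these positions up one at a time yields (L). Along a long dependency path, either a covering relation satisfies (S), or boundedly many parameters define a shift along the path, and the shift satisfies (S). Both theorems are proved in App. A.4. ∎

### 5.2 More Alternations, and Liveness at Finite Widths

The remaining limits apply to shallow theories as well. Their proofs are in App. A.5.

**Theorem 7.** *There is a positive safety formula with prefix ∀∃∀∃ whose model checking problem is undecidable modulo every bit-vector theory.*

**Theorem 8.** *Let T be a bit-vector theory all of whose algebras are finite. Model checking*
$$\forall\pi\,\exists\pi'.\ (i_{\pi'}=i_\pi)\ \mathcal U\ (\mathit{done}_{\pi'}=\mathbf 1)$$
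*modulo T is undecidable, even for programs that only copy variables, assert equalities between variables, and set the flag done.*

Each single finite width is decidable. So for this formula no computable function of the program bounds the widths that must be examined.

## 6 Demonstration of the Algorithm

**Generalized Noninterference.** With bitwise operations only, one pattern suffices: an empty root with a starred one-bit child. For a $\forall^*\exists^*$ formula, Def. 7 simplifies to
$$\forall\sigma\ \exists\sigma',\alpha.\ \ \psi(\sigma,\sigma',\alpha)\ \wedge\ \forall x\,\exists y.\ \text{each atom of }\alpha_t\text{ holds at each time }t.$$
Here $\sigma$ is feasible, and $(\sigma,x)$ and $(\sigma',y)$ are one-bit executions. The witness path is chosen before the universal data, because all positions share it.

Consider the program with one state and the two loops $c:=i$ and $c:={\sim}i$. It satisfies $\varphi_{gni}$ at width one, where the choice of a loop hides the input. The sentence above is false, since $\sigma'$ fixes the second output of the witness while $x$ can produce either bit. Indeed, at width two the output $01$ is impossible on input $\mathbf 0$. The algorithm of [6] does not find this violation: every sequence of statements is matched by itself on input $\mathbf 0$, and so survives in the projected automaton.

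For the loop $k:=*;\ c:=i\oplus k$, the sentence is true. Take $\sigma'=\sigma$ and let the witness choose the key $i\oplus k$. This proves $\varphi_{gni}$ at all widths.

**The Role of the Operations.** Take widths divisible by 8, and add arbitrary bytewise operations, mirroring, and an operation that copies the lowest bit to all positions. In-degrees are bounded, and deleting the lowest position leaves components of at most 16 positions. This theory is shallow, so Thm. 3 applies.

A shift or full-width addition creates long paths. An operation that returns whether two vectors are equal has unbounded in-degree. Each of these makes $\varphi_{gni}$ undecidable. So can two operations that are harmless separately: the reflections $j\mapsto-j$ and $j\mapsto-1-j$ of the positions modulo $n$ together create a path through all positions.

## 7 Conclusions

For positive safety formulas in which some ∀ precedes some ∃, we have classified all bit-vector theories and all quantifier prefixes by decidability. For liveness, working directly over an infinite domain can be decidable where checking all finite instances is not.

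We have not classified $\exists^*\forall^*$ formulas in theories that are not shallow, or liveness beyond the cases of Thms. 2, 4 and 8. The exact complexity of the decidable cases also remains open.

## A Detailed Correctness Proofs

We use two facts from topology [5]. Products of finite discrete spaces are compact. Every open cover of a second countable space has a countable subcover.

### A.1 Proofs of Lemmas 1–3

*Proof (Lemma 1).* Let $k$ be as in Def. 4. At most $b=1+k+\dots+k^{k-1}$ positions have a directed path to any given position.

Start with an empty root bag, and create a child for each connected component $C$ of the dependency graph. Choose a longest undirected path in $C$. The bag of the child consists of the positions that have a directed path inside $C$, possibly empty, to a vertex of the chosen path. It has at most $kb$ elements. Remove it from $C$, and recursively create a child for each remaining component.

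Any two longest paths in a connected graph meet. So each round shortens the longest path, and the height is at most $k$.

Let $i\to j$, with $j$ in the bag created for $C$. If $i\in C$, then $i$ is in the same bag. Otherwise $i$ is a neighbor of $C$ that was removed earlier, and so lies in the bag of an ancestor. Bit $j$ of a result is a function of the argument bits at $j$ and its predecessors, so the required truth tables exist. Only finitely many tables are possible. ∎

*Proof (Lemma 2).* Define $\rho:\tau\to F$ from the top down. It is the identity on $F$. A node outside $F$ with parent $v$ is sent to a child of $\rho(v)$ in $F$ of the same type, which exists because $F$ is full. Copying the bits of the bag $\rho(v)$ into the bag $v$ is a homomorphism $D(F)\to D(\tau)$, and restriction undoes it. Homomorphisms preserve equations. Hence executions over $D(\tau)$ restrict to executions over $D(F)$, and each execution over $D(F)$ *lifts* to one over $D(\tau)$.

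Part 1 follows by induction on the prefix. For the matrix, restriction preserves true atoms and $\psi$ is monotone. For ∃, restrict the witness. For ∀, lift the given execution.

For Part 2, note that the executions form a closed, hence compact, subset of a product of finite sets. The tuples that satisfy a safety formula also form a closed set. For the matrix, it is the projection of the compact set of pairs $(\bar\xi,\alpha)$ such that $\psi(\bar\sigma,\alpha)$ holds and all atoms in $\alpha$ are true. An existential quantifier is another such projection, and a universal quantifier is an intersection.

Now use induction on the prefix. For the matrix and any $n$, some finite full $F$ witnesses all failures of atoms in the first $n$ steps. The true sequence $\alpha$ is thus a limit of sequences satisfying $\psi$, and $\psi$ is closed. The case of ∀ is immediate.

For $\chi=\exists\xi.\chi'$, let $Z_F$ be the set of executions $\xi$ over $D(\tau)$ such that $\chi'(\bar\xi|_F,\xi|_F)$ holds. It is closed, and it is nonempty by lifting. By Part 1, $Z_{F\cup F'}\subseteq Z_F\cap Z_{F'}$. By compactness some $\xi$ lies in all $Z_F$, and the induction hypothesis applies to it. ∎

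*Proof (Lemma 3).* An *ideal* is a nonempty, directed, downward closed set. We use the following facts on well-quasi-orders (wqos) [9, 10].

- Every downward closed set is a finite union of ideals.
- A finite product of wqos is a wqo, and its ideals are the products of ideals.
- The finite multisets over a wqo, ordered by injective domination, form a wqo. Each of its ideals is given by ideals $I_1,\dots,I_a,J_1,\dots,J_b$ of the base order. It consists of the multisets formed from at most one element of each $I_h$ and any number of elements of $J_1\cup\dots\cup J_b$.

A finite tree of a given type amounts to a tuple of nonempty multisets of trees, one for each child type. Embedding is the product of the multiset orders. By induction on the height, it is a wqo.

By the same induction, each ideal is the downward closure of $\{p^m\mid m\ge1\}$ for a pattern $p$. For each child type, attach to the root an unstarred pattern for each $I_h$ and a starred pattern for each $J_h$. At least one is attached, because the multisets are nonempty, so the root has the right type.

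Finally, decompose the downward closure of $\mathcal S$ into finitely many ideals. ∎

### A.2 Proof of Theorem 2

⇐ Suppose $\Phi_p$ is true. For the first block, put $x^1_s$ on every copy of $s$. Given an execution of the second block, apply $\Phi_p$ to its path and its root data. This yields $\sigma^3$, $x^3$ and $U$. Use $\mathit{Win}$ to choose the data of the third block from the top down. At every copy of $s$ and every time $t$, the joint view then lies in $U_{s,t}$.

In any execution of the fourth block, the data along each branch form a chain. So every atom of $\alpha_t$ holds at every copy, and hence in $D(p^\kappa)$. The matrix holds by monotonicity.

⇒ Suppose the formula holds, and fix a witness for the first block. We may assume that its data depend only on the sort. To see this, thin out the tree from the leaves upwards. Once the subtrees below the children of a copy are uniform, each is described by one of at most $2^{\aleph_0}$ tuples of sequences. Since $\kappa$ is regular and larger, we can keep, for each child sort, $\kappa$ children with the same tuple. The result is a full subtree isomorphic to $p^\kappa$, and Lemma 2(1) applies. This defines $\sigma^1$ and $(x^1_s)_s$.

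Let $\sigma^2$ and $x^2$ be given. Extend them to an execution in which, below each copy and for each child sort, every compatible extendable sequence occurs at $\kappa$ children. Take a response of the third block, with path $\sigma^3$ and root data $x^3$.

Call the subtree at a child of the root copy a *limb*. Let $U_{o,t}$ contain just the joint view of the root at time $t$. For $s\ne o$, let $U_{s,t}$ consist of the joint views that occur at time $t$ at copies of $s$ in infinitely many limbs.

There are countably many triples of a sort, a time and a view. So only countably many limbs contain a view outside $U$. In every other limb, $\mathit{Win}$ holds at every copy, by induction from the leaves. Each compatible extendable sequence of the second block starts uncountably many limbs. Hence $\mathit{Win}_o(x^2,x^3)$ holds too.

Finally, let $\sigma^4$ and $x^4$ be given. Enumerate the pairs $(t,a)$ with $a\notin\alpha_t$. For each, choose a sort $s$, a view $u\in U_{s,t}$ and a chain to $s$ that falsify $a$. If $s=o$, the atom already fails at the root. Otherwise choose a limb, not used before, in which a copy of $s$ has the view $u$ at time $t$. Place the chain on the branch leading to that copy.

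Complete these choices to an execution of the fourth block. The matrix holds for it, and its true atoms at each time $t$ are contained in $\alpha_t$. By monotonicity, $\psi(\bar\sigma,\alpha)$ holds. ∎

### A.3 Proof of Theorem 4

Let the algebra be $D(\tau)$. We construct a pattern $p$ such that $D(\tau)$ and $D(p^\kappa)$ agree on all programs and all positive $\forall^*\exists^*$ formulas. Thm. 2 then applies.

*The pattern.* For a node $v$, let $\mathcal S_v$ consist of the finite trees that embed in the subtrees of infinitely many children of $v$. Call a child *exceptional* if some finite tree outside $\mathcal S_v$ embeds in its subtree.

There are finitely many exceptional children. Otherwise, choose such a finite tree for each of infinitely many of them. By the wqo property, these trees contain an infinite increasing sequence. Its first member then lies in $\mathcal S_v$, a contradiction.

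Let $K$ be the finite subtree obtained from the root by repeatedly adding exceptional children. Let $p$ consist of $K$, unstarred, with the patterns of Lemma 3 for $\mathcal S_v$ attached as starred children to each $v\in K$. Both $\tau$ and $p^\kappa$ have the following property.

(∗) For $v\in K$, a finite tree embeds in the subtree of a child of $v$ outside $K$ iff it belongs to $\mathcal S_v$. In that case it does so for infinitely many such children.

Consequently, the nodes of $K$ have the same types in both trees. The two trees also have the same finite full subtrees containing $K$, up to isomorphisms fixing $K$.

*The criterion.* Fix a path $\sigma$ of the universal block. A *plan* is a pair $(\sigma',\alpha)$, with $\sigma'$ a path of the existential block, such that $\psi(\sigma,\sigma',\alpha)$ holds. An execution $(\sigma,x)$ *refutes* the plan if no execution $(\sigma',y)$ over the same algebra makes all atoms in $\alpha$ true. By monotonicity, the formula fails iff some execution refutes all plans for its path.

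We claim that, for either tree, the formula fails iff the following holds. There are a path $\sigma$ and a nonempty family of executions with path $\sigma$, over finite full subtrees containing $K$, that agree on $K$ and together refute all plans. This condition is the same for both trees, so the claim proves the theorem.

⇒ Take an execution that refutes all plans, and form all its restrictions to finite full $F\supseteq K$. Suppose none of them refutes a certain plan. For each $F$, the data $y$ on the whole tree whose restriction to $F$ realizes the plan form a nonempty closed set. These sets decrease as $F$ grows. By compactness they have a common member. It realizes the plan on the whole tree, a contradiction.

⇐ Each member of the family refutes an open subset of the space of plans, because the realizable pairs $(\sigma',\alpha)$ are the projection of a compact set. That space is second countable, so a countable nonempty subfamily refutes all plans.

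By (∗), we can embed its trees one after another, fixing $K$, with images that are disjoint outside $K$. The union $G$ of the images is full, and the executions combine into one over $D(G)$. It refutes every plan, since a realization over $G$ would restrict to each image. So the formula fails over $D(G)$. By Lemma 2(1), it fails over the whole tree. ∎

### A.4 Proofs of Theorems 5 and 6

In the reductions, programs proceed in *rounds*. These are sequences of statements, padded with trivial assertions to a common length.

*Proof (Theorem 5).* Let $M$ be a counter machine. A *block* is a word $B=[\,\bullet^n\,]$, and we write $|B|=n$. A *candidate* is a word
$$q_0B_0C_0\ q_1B_1C_1\ \dots\ q_hB_hC_h\ \sharp^\omega.$$
Here $q_0$ is the initial state, $|B_0|=|C_0|=0$, and $q_h$ is the halting state. Each $q_{j+1}$ is the state prescribed by $q_j$ and by the emptiness of $B_j$ and $C_j$. These conditions are finite-state. A candidate is *correct* if the block lengths also change as prescribed. So $M$ halts iff a correct candidate exists.

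A wrong update $|B_{j+1}|\ne|B_j|+\delta$ means that $|B_{j+1}|<|B_j|+\delta$ or $|B_j|<|B_{j+1}|-\delta$. The same holds for the blocks $C_j$. Each *error claim* thus has the form $|A|<|A'|+\varepsilon$, for two blocks $A,A'$ and $\varepsilon\in\{-1,0,1\}$.

We build two programs that emit a letter and a tuple in each round. They perform an $R$-step by guessing values with $:=*$ and asserting the defining equations.

The *generator* emits a candidate, or runs forever without emitting $\sharp$. At the start of each block it guesses and emits a tuple. It then makes one $R$-step per $\bullet$, and emits the tuple reached at the end of the block.

The *checker* may emit anything, except that it may emit $\sharp$ only after a successful test. For the test, it follows the finite-state conditions above on its own output and selects one error claim $|A|<|A'|+\varepsilon$.

- In case (S), it guesses tuples $a,b$ at the outset, and asserts that it emits them at the two ends of $A$. While emitting $A'$, it traverses an $R$-path from $a$ to $b$ with at most $|A'|+\varepsilon-1$ steps. To do so, it requires $1-\varepsilon$ idle bullets and allows one step for each further bullet.
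- In case (L), it guesses $a$ at the outset, and asserts that it emits $a$ at the start of $A'$. While emitting $A$, it traverses an $R$-path from $a$ with $|A|+1-\varepsilon$ steps: one per bullet, and $1-\varepsilon$ more.

Suppose $M$ does not halt. Then every candidate has a true error claim. In every algebra, the checker passes the corresponding test by replaying the generator's path in $A$ in case (S), or a prefix of its path in $A'$ in case (L). Outputs without $\sharp$ need no test. So every output stream of the generator is one of the checker.

Suppose $M$ halts. Choose $N$ above all counter values of its run, and an algebra as in Def. 8. For a block of length $n$, let the generator use the first $n$ steps of the shortest path in case (S), and the last $n$ steps of the longest path in case (L). These subpaths are again shortest or longest. So a test can succeed only if its claim is true. The checker therefore cannot reproduce the correct candidate with these tuples.

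It remains to express inclusion of outputs by $\varphi_{gni}$. Let both programs write their outputs to $c$ at the same offsets in each round, with letters encoded by $\mathbf 0$ and $\mathbf 1$. Neither reads $i$. The program $P$ idles for one step. It then either asserts $i=\mathbf 1$ and runs the generator, or idles again and runs the checker.

The executions with input constantly $\mathbf 0$ produce exactly the outputs of the checker. Hence $P$ satisfies $\varphi_{gni}$ modulo T iff $M$ does not halt. ∎

*Proof (Theorem 6).* We identify vectors with sets of positions. For an operation $f$ and an argument index $\ell$, put
$$\Delta_{f,\ell}(\bar a,z)=f(\bar a)\oplus f(a_1,\dots,a_\ell\oplus z,\dots,a_n).$$

*Case 1: the in-degrees are unbounded.* The sensitivity of a Boolean function is the maximum, over all inputs, of the number of single-bit flips that change its value. By Simon's theorem [18], a function of sensitivity $s$ depends on at most $s\,4^s$ variables. So the result bits have unbounded sensitivity.

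The signature is finite, so we can fix $f$ and $\ell$ with the following property. For every $N$, some algebra has a tuple $\bar a$, a position $j$ and a set $S$ of $N$ positions such that $j\in\Delta_{f,\ell}(\bar a,\{i\})$ for all $i\in S$.

Let $R$ lead from $(\bar a,m,u)$ to $(\bar a,m,u\oplus z)$ whenever
$$z\sqcap u=z\quad\text{and}\quad m\sqcap\Delta_{f,\ell}(\bar a,z)=m.$$
Start from $(\bar a,\{j\},S)$. Each step removes a nonempty subset of $u$, and any single element can be removed. The longest path has exactly $N$ steps, so (L) holds.

*Case 2: the in-degrees are at most $k$, and path lengths are unbounded.* For each $N$, every graph with a sufficiently long path contains an induced path on $N$ vertices or a subgraph $K_{N,N}$ [4]. Any $2N$ positions span at most $2Nk$ edges, which excludes $K_{N,N}$ for $N>2k$. So there are induced paths $v_1,\dots,v_N$ for all $N$.

For each $f,\ell$, consider the definable *covering relation* that leads from $(z,m)$ to $(z,\ m\sqcap{\sim}\Delta_{f,\ell}(\bar a,z))$ for arbitrary $\bar a$. If one of these relations has unbounded finite distances, it satisfies (S). Otherwise, let $d\ge1$ bound all their finite distances.

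For each edge $\{v_s,v_{s+1}\}$ of an induced path, choose a direction in which it is a dependency, and a pair $f,\ell$ that witnesses this. Color the edge by this direction, this pair, and $s\bmod 3$. The set of colors is independent of $N$. For a color $\gamma$, let $z_\gamma$ and $m_\gamma$ be the sets of sources and targets of its edges. Write $\Delta$ for the corresponding $\Delta_{f,\ell}$.

Let $i\to j$ have color $\gamma$. The path is induced, and sources of one color are at least three apart. So $i$ is the only element of $z_\gamma$ that equals $j$ or is a predecessor of $j$. It follows that $j\in\Delta(\bar a,z_\gamma)$ for some $\bar a$, and that for all $\bar a$ and $y$,
$$j\in\Delta(\bar a,y\sqcap z_\gamma)\iff i\in y\ \text{ and }\ j\in\Delta(\bar a,z_\gamma).$$

By the first fact, the covering relation has a path from $(z_\gamma,m_\gamma)$ to $(z_\gamma,\mathbf 0)$. It then has one with at most $d$ steps. So there are tuples $\bar a_{\gamma,1},\dots,\bar a_{\gamma,d}$ such that the sets $\Delta(\bar a_{\gamma,h},z_\gamma)$ cover $m_\gamma$. By the second fact, the term
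$$\theta_\gamma(y)=m_\gamma\sqcap\bigsqcup_{h\le d}\Delta(\bar a_{\gamma,h},\,y\sqcap z_\gamma)$$
copies the source bit of $y$ to the target on every edge of color $\gamma$. It is zero elsewhere.

Let $R$ keep all parameters $z_\gamma,m_\gamma,\bar a_{\gamma,h}$ fixed and lead from $y$ to $y'$ if

- $y'\sqcap m_\gamma=\theta_\gamma(y)$ for each color directed from $v_s$ to $v_{s+1}$, and
- $y\sqcap m_\gamma=\theta_\gamma(y')$ for each color directed the other way.

This definition does not depend on $N$. For the chosen parameters, it says exactly that $y'(v_{s+1})=y(v_s)$ for all $s<N$. The distance from $y=\mathbf 0$ to $y=\mathbf 1$ is therefore $N$, and (S) holds. ∎

### A.5 Proofs of Theorems 7 and 8

In both proofs, the program makes one initial step and then samples the input at the start of each round. We denote the samples by $n_0,n_1,\dots$, and $M$ is a counter machine.

*Proof (Theorem 7).* The program has three modes, selected in the initial step.

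The *simulator* sets $\mathit{sim}:=\mathbf 1$ in that step. It represents a counter value $v$ by $n_v$. In round 0, it stores $n_0$ in a cell $z$ and in both counter cells. In round $t\ge1$, it performs the next instruction, on a counter cell $g$:

- for an increment, $a:=g;\ b:=*;\ g:=b$;
- for the decrement branch, $b:=g;\ a:=*;\ g:=a$;
- for the zero branch, it asserts $g=z$ and sets $(a,b):=(n_{t-1},n_t)$.

The halting state has no outgoing edge.

The *recorder* may choose one round $u\ge1$. In it, it sets $(a,b):=(n_{u-1},n_u)$ and $\mathit{rec}:=\mathbf 1$, and it keeps these values forever. The simulator and the recorder idle during the last two steps of every round.

The *questioner* may choose one round $t\ge1$. It sets $\mathit{ask}:=\mathbf 1$ and then $\mathit{ask}:=\mathbf 0$ in the last two steps of that round.

The formula is
$$\forall\pi_1\exists\pi_2\forall\pi_3\exists\pi_4.\ \Box\Big(i_{\pi_2}=i_{\pi_1}\wedge i_{\pi_4}=i_{\pi_1}\wedge\mathit{sim}_{\pi_2}=\mathbf 1\wedge\big(\mathit{ask}_{\pi_3}=\mathbf 0\vee(\mathit{rec}_{\pi_4}=\mathbf 1\wedge a_{\pi_4}=a_{\pi_2}\wedge b_{\pi_4}=b_{\pi_2})\big)\Big).$$
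It says that, for every input stream, the simulator has an execution in which each round $t\ge1$ ends with $(a,b)=(n_{u-1},n_u)$ for some $1\le u\le t$.

If $M$ runs forever, the faithful simulation has this property in every algebra, because after $t$ instructions the counters are at most $t$.

If $M$ halts after $h$ instructions, choose an algebra and an input stream with $n_0,\dots,n_h$ distinct. By induction on $t\le h$, the property forces an increment to turn $n_v$ into $n_{v+1}$. It allows a decrement only for $v>0$, with result $n_{v-1}$. The zero branch is possible only for $v=0$. The simulator thus reaches the halting state, and no infinite execution has the property. ∎

*Proof (Theorem 8).* We first reduce to machines that compute modulo $n$.

A *modular machine* is a nondeterministic finite-state machine with registers over $\mathbb Z/n\mathbb Z$. It can set a register to zero, guess a value, copy, increment, and assert that two registers are equal. It initializes registers before use. We translate it into a program as follows.

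- To guess a value, wait any number of rounds and store the current sample.
- To represent zero, guess one value at the start and keep it.
- To increment $x$, wait any number of rounds, assert that $x$ equals the current sample, and store the next sample in $x$.
- To accept, set $\mathit{done}:=\mathbf 1$ and idle forever.

The program may wait forever, so every input stream occurs. The formula therefore says that the program can accept on every input stream. We claim that this holds modulo T iff the machine accepts modulo every $n\ge1$.

Suppose the machine does not accept modulo $n$. Choose an algebra with at least $n$ elements, and let the samples cycle through $n$ distinct values. Every run of the program on this stream simulates a run modulo $n$. So none accepts.

Conversely, suppose the machine accepts modulo every $n$. Over a finite algebra, the input streams on which the program cannot accept form an ω-regular set. If it is nonempty, it contains an ultimately periodic stream, whose samples have some eventual period $n$. But the program can wait for the periodic part and then follow an accepting run modulo $n$. Repeated values within a period do no harm, since only equalities are asserted. This contradiction proves the claim.

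It remains to show that acceptance modulo every $n$ is undecidable. A modular machine can compute $x+y$. It increments a copy of $x$ and a register $u$, initially zero, equally often, and then asserts $u=y$. It computes products in the same way, by repeated addition. It decrements by guessing and checking the predecessor. Each of these operations can be completed, and every completed run gives the correct residue.

Given $M$, use registers for its two counters, a register $t$ that starts at 0, and a register $F$ that starts at 1. In each iteration, the modular machine either asserts $F=0$ and accepts, or does the following.

1. It sets $t:=t+1$ and $F:=F\cdot t$.
2. It executes the next instruction of $M$. To take the zero branch for a counter $x$, it asserts $x=0$. To take the nonzero branch, it guesses $w$ and asserts $w\cdot x=F$. At the halting state it is stuck.

Suppose $M$ runs forever. Before its $t$-th instruction the counters are smaller than $t$, so every nonzero counter divides $t!$. The true run can therefore be followed modulo any $n$. After $n$ iterations, $F=n!\equiv0$, and the machine accepts.

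Suppose $M$ halts after $h$ instructions, and let $n>h$ be prime. Through the first $h$ iterations, $F$ is nonzero modulo $n$ and the counters are smaller than $n$. Both kinds of test are then exact. Every run follows $M$ and gets stuck without accepting.

Thus the formula holds modulo T if and only if $M$ does not halt. ∎
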